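# The Base of the Curse of Dimensionality in Shallow Network Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider targets on $[0,1]^d$ whose partial derivatives up to order $r$ are bounded by one. Na and Yang proved lower bounds for mean-field training on such targets when $r<d/2$, asking whether smoothness can overcome the curse of dimensionality. We fix the risk level $\epsilon$, let $d\to\infty$, and study the base of the exponential growth of the training time.

No amount of smoothness brings the base down to one. For small $\epsilon$ and all $r\ge C\log(1/\epsilon)$, including $r=\infty$, we determine it to six digits. It is $1.31912\ldots$ for gradient flow with a sigmoidal activation. For arbitrary Lipschitz activations it is at least $1.14853\ldots$, and this value is attained by ReLU networks trained with frozen directions. For general $r$ the two bases are $\epsilon^{-1/(2r)}$ and $\epsilon^{-1/(4r)}$ up to absolute constant factors. The hard targets are entries of products of unitary matrices. The matching upper bounds come from a rigidity property of great circles.

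## 1 Introduction

A problem suffers from the curse of dimensionality if the cost of reaching a fixed accuracy grows exponentially with the dimension $d$. For shallow networks in the mean-field regime, a natural cost is the running time of the gradient flow.

Wojtowytsch and E [1] found a Lipschitz target for which the risk does not decay faster than $t^{-4/(d-2)}$. Na and Yang [2] obtained the rate $t^{-4r/(d-2r)}$ for $C^r$ targets with $r<d/2$, and interpreted it as a training time of order $\epsilon^{-(d-2r)/(4r)}$. Both theorems concern a limit superior as $t\to\infty$ in a fixed dimension, so neither gives the time needed for a prescribed accuracy.

The interpretation also suggests that enough smoothness removes the curse. The base $\epsilon^{-1/(4r)}$ tends to one as $r$ grows, and the exponent vanishes at $r=d/2$. For $r\ge(d+3)/2$, every $C^r$ function is a Barron function [3].

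This paper asks what the base really is. The answer involves the constants
$$
\lambda=\frac{1-\sin 1}{2},\qquad h=-\lambda\log\lambda-(1-\lambda)\log(1-\lambda),\qquad \beta=e^{h/2}=1.148532\ldots
$$

**Theorem 1.1 (informal).** *Fix a sufficiently small $\epsilon>0$ and $r\ge C_0\log(1/\epsilon)$, possibly $r=\infty$. Put $\beta_+=(1+10^{-6})\beta$. For large $d$, the worst-case time to reach risk $\epsilon$ on the unit ball of $C^r([0,1]^d)$ behaves as follows.*

1. *With a sigmoidal activation, gradient flow needs time $\beta^{2d}$ from every initialization with moderate outer weights. From a suitable such initialization, independent of the target, time $\beta_+^{2d}$ suffices.*
2. *With any Lipschitz activation and a moderate initialization, every dynamics obeying the energy inequality of gradient flow needs time $\beta^d$. For ReLU, one such dynamics succeeds in time $\beta_+^d$.*

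The contributions are the following.

- Theorem 4.1 determines the exponential growth of the Barron norm needed at fixed accuracy. Theorems 4.2 and 4.3 are the precise forms of Theorem 1.1. In particular, derivatives beyond order $C_0\log(1/\epsilon)$ do not change the first six digits of the base.
- The same theorems cover every $r\ge1$, up to an absolute factor in the base. The coefficient $1/(4r)$ of $d$ suggested by [2] cannot be raised by any argument that uses only energy dissipation and Lipschitz continuity of the activation. For sigmoids, the correct coefficient is $1/(2r)$.
- Na and Yang ask for explicit hard targets. In the fixed-accuracy setting, Theorem 4.4 gives one: the real part of a product of $d$ unit quaternions.

The ReLU upper bound on training time is for a flow with frozen directions. We do not prove that unconstrained ReLU gradient flow attains it.

## 2 Related Works

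### 2.1 Mean-field training and Barron spaces

We use the Wasserstein description of training in [4]. The passage from approximation lower bounds to training time through the second moment is that of [1, 2]. The passage from Fourier representations to networks goes back to Barron [5]. Sharp smoothness thresholds for ReLU in fixed dimension appear in [3], with constants depending on $d$. Our analysis of the flow with frozen directions is the mirror-descent argument of Chizat [6], in the hyperbolic parametrization of [7].

### 2.2 Lower bounds at fixed accuracy

Depth separation theorems [8, 9] give exponential lower bounds for shallow networks. On the cube, the closest results are those of Hsu et al. [10] and Zhu and Ren [11], which determine the logarithm of the required width for Lipschitz classes up to constant factors. They do not treat simultaneous bounds on derivatives of all orders, and they do not identify a base. Appendix B.2 extends their counting of trigonometric modes to higher smoothness.

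Our classes are standard in information-based complexity. The curse is known for integration with finite $r$ [12] and for uniform approximation with $r=\infty$ [13]. The bibliography of [14] lists recent work on integration with $r=\infty$, which we have not seen. Our main claim is the value of the base for neural networks, rather than the intractability of these classes in itself.

Three ideas in the construction are borrowed. Bounded products of unitary matrices underlie the Rudin–Shapiro polynomials [15]. Random tensors are known to have small overlap with all product vectors [16]. Entropy enters through Schumacher's typical subspaces [17].

## 3 Setup

We use the following notation.

- $Q=[0,1]^d$, $I=[-\frac12,\frac12]$, and $y=x-(\frac12,\dots,\frac12)\in I^d$.
- $F_{d,r}$ is the set of $\phi\in C^r(Q)$ with $\|D^\alpha\phi\|_\infty\le1$ for all $|\alpha|_1\le r$. For finite $r$ this is the unit ball used in [2].
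- $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$. The symbol $\|\cdot\|$ denotes a Hilbert space norm or an operator norm.
- $\hat g(\xi)=\int g(x)e^{-i\xi\cdot x}dx$ for $\xi\in\mathbb R^d$, the integral being over the cube.
- $\tilde x=(x,1)$, $v=(w,b)$ and $\theta=(a,v)$.

A probability measure $\pi$ with finite second moment defines
$$
f_\pi(x)=\int a\,\sigma(v\cdot\tilde x)\,d\pi,\qquad N(\pi)=\int\|\theta\|^2d\pi,\qquad N_a(\pi)=\int a^2d\pi .
$$
The Barron norm $\|f\|_{B_\sigma}$ is the infimum of $\int|a|(1+|w|_1+|b|)\,d\pi$ over representations $f=f_\pi$. For ReLU the summand $1$ is omitted, as in [2]. We call $\sigma$ *sigmoidal* if it is bounded, nondecreasing and nonconstant, and $\sigma'$ is bounded and Lipschitz. Examples are $\tanh$ and the logistic function.

The population risk is $\mathcal R_p(f)=\frac12\|f-\phi\|_2^2$, and $\mathcal R_n$ is its empirical version on any $n$ points of $Q$. We write $\mathcal R(\pi)$ for $\mathcal R(f_\pi)$. The gradient flow of $\mathcal R_p$ is the law $\pi^t$ of
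$$
\dot\theta_t=\big\langle\phi-f_{\pi^t},\,\nabla_\theta[a\sigma(v\cdot\tilde x)]\big\rangle\big|_{\theta=\theta_t},\qquad\theta_0\sim\pi^0. \tag{1}
$$

**Definition 3.1.** A curve $\pi^t=\operatorname{law}(\theta_t)$ with absolutely continuous paths is *dissipative* if, for $\mathcal R=\mathcal R_p$ or $\mathcal R=\mathcal R_n$,
$$
\mathbb E\int_0^\infty\|\dot\theta_t\|^2dt\le\mathcal R(\pi^0).
$$

Gradient flows of either risk are dissipative at every finite or infinite width, since $\frac{d}{dt}\mathcal R=-\mathbb E\|\dot\theta_t\|^2$.

The *radial ReLU flow* starts from $a=0$ and $v=u$, with $u$ uniform on the sphere $S^d$, so that $N(\pi^0)=1$. It follows (1) with $\dot v$ projected onto $u$. Put $\sigma_u(x)=(u\cdot\tilde x)_+$ and let $du$ be normalized surface measure. The flow is then $a=\sinh z$, $v=(\cosh z)u$, where
$$
\dot z_t(u)=\langle\phi-f_t,\sigma_u\rangle,\qquad f_t=\int\tfrac12\sinh(2z_t(u))\,\sigma_u\,du,\qquad z_0=0. \tag{2}
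$$
This equation is locally Lipschitz in $C(S^d)$, and
$$
\tfrac{d}{dt}\mathcal R_p=-\int\cosh(2z)\,\dot z^2\,du=-\mathbb E\|\dot\theta\|^2 .
$$
Hence $\dot z$ stays bounded, the solution is global, and the flow is dissipative.

## 4 Main Theorems

There are absolute constants $c_0,C_0>0$ and $\epsilon_0\in(0,\frac1{16}]$ such that Theorems 4.1–4.3 hold for each row of the following table. For $r=\infty$ we read $\epsilon^{-1/(4r)}$ as $1$.

| | Range | $B_-$ | $B_+$ |
|---|---|---|---|
| (I) | $0<\epsilon\le\epsilon_0$, $\ C_0\log\frac1\epsilon\le r\le\infty$ | $\beta$ | $(1+10^{-6})\beta$ |
| (II) | $0<\epsilon\le\frac1{16}$, $\ 1\le r\le\infty$ | $\max\{1.02,\ c_0\epsilon^{-1/(4r)}\}$ | $6\epsilon^{-1/(4r)}$ |

Throughout, $r$, $\epsilon$ and $\sigma$ are fixed and $d$ is sufficiently large. The lower bounds all use one sequence of targets $\phi_d\in F_{d,r}$, which depends on neither the activation nor the initialization. The first result concerns approximation.

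**Theorem 4.1.**

1. *Let $\sigma$ be Lipschitz. Every $f$ with $\frac12\|f-\phi_d\|_2^2\le\epsilon$ satisfies $\|f\|_{B_\sigma}\ge B_-^d$.*
2. *For ReLU, every $\phi\in F_{d,r}$ admits an $f$ with $\frac12\|f-\phi\|_2^2\le\epsilon$ and $\|f\|_{B_\sigma}\le B_+^d$.*

The same bases govern training time.

**Theorem 4.2.**

1. *Let $\sigma$ be Lipschitz and $N(\pi^0)\le e^{o(d)}$. Every dissipative curve for the target $\phi_d$ satisfies $\mathcal R_p(\pi^t)>\epsilon$ for all $t\le B_-^d$.*
2. *For every $\phi\in F_{d,r}$, the radial ReLU flow satisfies $\mathcal R_p(\pi^t)\le\epsilon$ for all $t\ge B_+^d$.*

For sigmoids the bases are squared, and the upper bound holds for the gradient flow itself.

**Theorem 4.3.** *Let $\sigma$ be sigmoidal.*

1. *If $N_a(\pi^0)\le e^{o(d)}$, every dissipative curve for the target $\phi_d$ satisfies $\mathcal R_p(\pi^t)>\epsilon$ for all $t\le B_-^{2d}$.*
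2. *There is a compactly supported $\pi^0$ with $N_a(\pi^0)=0$ such that, for every $\phi\in F_{d,r}$, the flow (1) satisfies $\mathcal R_p(\pi^t)\le\epsilon$ for all $t\ge B_+^{2d}$.*

The initialization in part 2 has large inner weights, which part 1 allows. Both upper bounds on time are for infinite width.

The last theorem is explicit and holds in every dimension. Let $\mathbf i,\mathbf j$ be the quaternion units.

**Theorem 4.4.** *The function*
$$
\phi(x)=\operatorname{Re}\big(e^{\mathbf iy_1}e^{\mathbf jy_2}e^{\mathbf iy_3}e^{\mathbf jy_4}\cdots\big)\qquad(d\text{ factors})
$$
*belongs to $F_{d,\infty}$. If $\sigma$ is $L$-Lipschitz and $|\sigma(0)|\le L$, then every dissipative curve for this target satisfies*
$$
\mathcal R_p(\pi^t)\ge\frac18-L\sqrt{d+2}\,\big(1+2N(\pi^0)+2t\,\mathcal R(\pi^0)\big)\,1.02^{\,1-d}.
$$

**Remark 4.1.** In row (I) the proof gives a lower base strictly larger than $\beta$. Thus the factor $1+10^{-6}$ cannot be replaced by $1$. The constants $\epsilon_0$ and $C_0$ are not optimized. Appendix A.3 also gives the lower base $\beta\big(1-O(\sqrt{\epsilon\log(1/\epsilon)})\big)$ for every $r$.

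## 5 Key Lemmas

### 5.1 Growth of second moments

The first lemma is the estimate used in [1, 2].

**Lemma 5.1.** *A dissipative curve satisfies $N(\pi^t)\le2N(\pi^0)+2t\,\mathcal R(\pi^0)$. The same holds with $N_a$ in place of $N$.*

*Proof.* By Cauchy–Schwarz, $\mathbb E\|\theta_t-\theta_0\|^2\le t\,\mathcal R(\pi^0)$. ∎

### 5.2 Test functions with small Fourier transform

**Lemma 5.2.** *Let $g$ be real, with $\|g\|_2\le1$ and $\|\hat g\|_\infty\le\eta\le1$.*

1. *If $\sigma$ is $L$-Lipschitz and $|\sigma(0)|\le L$, then*
$$
|\langle f_\pi,g\rangle|\le2L\eta\,\|f_\pi\|_{B_\sigma}\le L\eta\sqrt{d+2}\,(1+N(\pi)).
$$
2. *If $\sigma$ is sigmoidal, then $|\langle f_\pi,g\rangle|\le C_\sigma\,\eta\log\frac{d+2}{\eta}\,\sqrt{N_a(\pi)}$.*

*Proof.* For a compactly supported Lipschitz function $\psi$ on $\mathbb R$ and any $u\in\mathbb R^d$, Fourier inversion gives
$$
|\langle\psi(u\cdot x),g\rangle|\le\frac{\eta}{2\pi}\|\hat\psi\|_{L^1}. \tag{3}
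$$

For part 1, put $A=1+|w|_1+|b|$, omitting the $1$ for ReLU. On $Q$ we can write $\sigma(w\cdot x+b)=LA\,\psi(u\cdot x)$, where $|u|_1=1$ and $\psi$ is $1$-Lipschitz with $|\psi|\le1$ on $[-1,1]$. Extend $\psi$ linearly to zero at $\pm2$. By Cauchy–Schwarz and Plancherel,
$$
\|\hat\psi\|_{L^1}^2\le\pi\cdot2\pi\big(\|\psi\|_2^2+\|\psi'\|_2^2\big)\le16\pi^2 .
$$
Integrating (3) over the neurons proves the first inequality. The second follows from $|a|A\le\frac12\sqrt{d+2}\,(1+\|\theta\|^2)$.

For part 2, write $\sigma(z)=\sigma(-\infty)+\int\mathbf 1_{z>s}\,\sigma'(s)\,ds$. Since $|\int g|\le\eta$, it suffices to bound the integral of $g$ over $\{u\cdot x>s\}$, where $\max_l|u_l|=1$ and $|s|\le d$.

Take $\tau=\eta^2$ and $\psi=\mathbf 1_{[s,d+1]}*\tau^{-1}\mathbf 1_{[0,\tau]}$. The variable $u\cdot x$ has density at most one, so $\|\psi(u\cdot x)-\mathbf 1_{u\cdot x>s}\|_2\le\eta$. Moreover,
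$$
|\hat\psi(\omega)|\le\min\{2d+1,\ 2/|\omega|,\ 4/(\tau\omega^2)\}.
$$
Hence $\|\hat\psi\|_{L^1}\le C\log\frac{d+2}\eta$, and (3) completes the proof. ∎

### 5.3 Smooth targets with small Fourier transform

**Lemma 5.3.** *For either row of the table there is $B>B_-$ with the following property. For all large $d$ there are $\phi_d\in F_{d,r}$ and a real $g_d$ such that*
$$
\|g_d\|_2=1,\qquad\langle\phi_d,g_d\rangle\ge2\sqrt\epsilon,\qquad\|\hat g_d\|_\infty\le B^{-d}.
$$

The proof is in Appendix A.

### 5.4 Rigidity of great circles

A target can be viewed as a Hilbert-space-valued curve in any one of its variables. Let $\Gamma$ be the set of real curves $\gamma\in W^{2,\infty}(I;\ell^2)$ with $\|\gamma\|,\|\gamma'\|,\|\gamma''\|\le1$ almost everywhere.

Since $\int_I\sin^2=\lambda$, the functions
$$
e_0=\frac{\cos}{\sqrt{1-\lambda}},\qquad e_1=\frac{\sin}{\sqrt\lambda}
$$
are orthonormal in $L^2(I)$. Let $P$ be the projection onto their orthogonal complement $E$. A great circle of unit speed has mass $1-\lambda$ on $e_0$ and mass $\lambda$ on $e_1$. The next lemma shows that a curve on the sphere can put mass in $E$ only by adding much more to $e_0$.

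**Lemma 5.4.** *If $\gamma\in\Gamma$ and $\|\gamma(y)\|=1$ for all $y$, then*
$$
\Big\|\int_I\gamma e_0\Big\|^2\ge1-\lambda+15\,\|P\gamma\|_2^2 .
$$

*Proof.* Put $\Delta=1-\|\gamma'\|^2$, $W(y)=\frac14-y^2$ and $J=\int_IW\Delta$.

For $s<t$, the length $\ell$ of $\gamma|_{[s,t]}$ satisfies $\ell^2\le(t-s)^2-(t-s)\int_s^t\Delta$. The derivative of $z\mapsto\cos\sqrt z$ is at most $-\frac12\sin1$ on $[0,1]$. Therefore
$$
\gamma(s)\cdot\gamma(t)\ge\cos\ell\ge\cos(t-s)+\frac{\sin1}2\,(t-s)\int_s^t\Delta .
$$
Multiply by $e_0(s)e_0(t)$ and integrate, using
$$
\iint e_0(s)e_0(t)\cos(t-s)=1-\lambda,\qquad2\iint_{s<y<t}(t-s)\,ds\,dt=W(y).
$$
This gives
$$
\Big\|\int_I\gamma e_0\Big\|^2\ge1-\lambda+\frac{\sin1\,\cos^2(1/2)}{2(1-\lambda)}\,J\ge1-\lambda+0.35\,J. \tag{4}
$$

Next, $\gamma\cdot\gamma''=-\|\gamma'\|^2$ implies $\|\gamma''+\gamma\|^2\le2\Delta$. Choose vectors $p,p'$ such that $z=\gamma-p\cos-p'\sin$ is orthogonal to $1$ and $y$. Then $P\gamma=Pz$ and $z''+z=\gamma''+\gamma$.

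For the orthonormal Legendre polynomials $L_n$ of $I$, the functions $WL_n''$ are orthogonal, with squared norms $(n-1)n(n+1)(n+2)$. This is at least $24$ for $n\ge2$. Since $W\le\frac14$,
$$
\sqrt{24}\,\|z\|_2\le\|Wz''\|_2\le\|W(\gamma''+\gamma)\|_2+\tfrac14\|z\|_2\le\sqrt{J/2}+\tfrac14\|z\|_2 .
$$
Thus $J\ge2(\sqrt{24}-\frac14)^2\|z\|_2^2\ge43\|P\gamma\|_2^2$. Insert this in (4). ∎

### 5.5 A common Fourier representation of all targets

Write $M_\xi=1+|\xi|_1$.

**Lemma 5.5.** *For either row of the table there is $B\in(1,B_+)$ with the following property. For all large $d$ there is a probability measure $\mu$ on $\mathbb R^d$ such that every $\phi\in F_{d,r}$ admits a complex function $c$ with*
$$
\Big\|\phi-\int c(\xi)e^{i\xi\cdot x}\,d\mu(\xi)\Big\|_2^2\le\epsilon,\qquad\|M_\xi^2\,c\|_{L^2(\mu)}\le B^d .
$$

The proof is in Appendix B. For row (I), it turns Lemma 5.4 into an entropy bound in one variable and then tensorizes that bound.

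## 6 Proofs of the Main Theorems

### 6.1 The lower bounds

Take $\phi_d$, $g_d$ and $B$ from Lemma 5.3. If $\mathcal R_p(\pi)\le\epsilon$, then
$$
\langle f_\pi,g_d\rangle\ge2\sqrt\epsilon-\sqrt{2\epsilon}\ge\tfrac12\sqrt\epsilon .
$$
By Lemma 5.2, there is $c>0$ independent of $d$ such that
$$
\|f_\pi\|_{B_\sigma}\ge cB^d,\qquad1+N(\pi)\ge c\,d^{-1/2}B^d .
$$
If $\sigma$ is sigmoidal, we also have $N_a(\pi)\ge c\,d^{-2}B^{2d}$. Since $B>B_-$, the first inequality proves Theorem 4.1(1).

Either initial risk is at most $\frac12(1+\|f_{\pi^0}\|_\infty)^2$, which is $e^{o(d)}$ under the stated hypotheses. Lemma 5.1 then gives $N(\pi^t)\le e^{o(d)}(1+t)$ in Theorem 4.2, and $N_a(\pi^t)\le e^{o(d)}(1+t)$ in Theorem 4.3. Part 1 of both theorems follows.

For the target of Theorem 4.4, Appendix A.1 shows that $\phi\in F_{d,\infty}$, $\|\phi\|_2^2\ge\frac14$ and $\|\hat\phi\|_\infty\le1.02^{1-d}$. Since $\mathcal R_p(f)\ge\frac12\|\phi\|_2^2-\langle f,\phi\rangle$, the theorem follows from Lemmas 5.1 and 5.2. ∎

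### 6.2 Proof of Theorem 4.1(2)

Take $\mu$, $c$ and $B$ from Lemma 5.5, and let $f^*=\operatorname{Re}\int c\,e^{i\xi\cdot x}d\mu$. Then $\mathcal R_p(f^*)\le\epsilon/2$.

Fix $\chi\in C_c^\infty(-2,2)$ equal to one on $[-1,1]$, and put $k_\xi(s)=e^{is}\chi(s/M_\xi)$. The first two derivatives of $k_\xi$ are bounded by an absolute constant. On $Q$,
$$
e^{i\xi\cdot x}=\int_{-2M_\xi}^{2M_\xi}k_\xi''(s)\,(\xi\cdot x-s)_+\,ds .
$$
Hence $\|f^*\|_{B_\sigma}\le C\int M_\xi^2|c|\,d\mu\le CB^d\le B_+^d$. ∎

### 6.3 Proof of Theorem 4.2(2)

By homogeneity, the preceding representation reads $f^*=\int\sigma_u\,m(du)$, for a signed measure $m$ on $S^d$ of total variation at most $CB^d$.

Spread the mass at each $u$ uniformly over the cap of Euclidean radius $\tau=(2B)^{-d}$ around $u$. This changes $f^*$ uniformly by at most $C2^{-d}\sqrt{d+1}$. Each cap has measure at least $(\tau/3)^{d+1}$. We obtain $\bar f=\int\bar c\,\sigma_u\,du$ with
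$$
\mathcal R_p(\bar f)\le\tfrac34\epsilon,\qquad\|\bar c\|_{L^1}\le CB^d,\qquad\log(1+4\|\bar c\|_\infty)=O(d^2).
$$

Let $\Psi(z)=\frac14(\cosh2z-1)$. By (2) and convexity of the risk,
$$
\frac d{dt}\int\big(\Psi(z_t)-\bar cz_t\big)\,du=\langle f_t-\bar f,\phi-f_t\rangle\le\mathcal R_p(\bar f)-\mathcal R_p(f_t).
$$
The function $z\mapsto\bar cz-\Psi(z)$ is maximal at $z=\frac12\operatorname{arsinh}(2\bar c)$, so it is bounded by $\frac12|\bar c|\log(1+4|\bar c|)$. Integrating in time and using monotonicity of the risk gives
$$
\mathcal R_p(f_t)\le\tfrac34\epsilon+O(d^2B^d)/t .
$$
This is at most $\epsilon$ for $t\ge B_+^d$. ∎

### 6.4 Proof of Theorem 4.3(2)

Let $\sigma_\pm=\sigma(\pm\infty)$, and let $\sigma_\infty(z)=\sigma_\pm$ for $\pm z>0$. Because $k_\xi$ has compact support,
$$
(\sigma_+-\sigma_-)\,e^{i\xi\cdot x}=\int k_\xi'(s)\,\sigma_\infty(\xi\cdot x-s)\,ds\qquad(x\in Q).
$$
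Draw $\xi\sim\mu$, then $s$ uniformly from $[-2M_\xi,2M_\xi]$, and set
$$
u=\frac{(\xi,-s)}{\|(\xi,-s)\|},\qquad a^*=\frac{4M_\xi\operatorname{Re}\big(c(\xi)k_\xi'(s)\big)}{\sigma_+-\sigma_-}.
$$
Then $f^*=\mathbb E[a^*\sigma_\infty(u\cdot\tilde x)]$ and $\mathbb E(a^*)^2\le C_\sigma B^{2d}$. The law of $u$ does not depend on $\phi$.

Let $\pi^0$ be the law of $(0,\Lambda u)$, with $\Lambda$ chosen below, and put $T=B_+^{2d}$. Equation (1) is locally Lipschitz on bounded random variables. Along its solution $f_t=f_{\pi^t}$ we have $\|\phi-f_t\|_2\le1$. Hence $|a_t|\le C_\sigma t$, the solution is global, and
$$
|(v_t-\Lambda u)\cdot\tilde x|\le C_\sigma(d+1)T^2\qquad(t\le T,\ x\in Q).
$$
This bound is independent of $\Lambda$.

The measure of $\{x\in Q:|u\cdot\tilde x|<\Lambda^{-1/2}\}$ tends to zero as $\Lambda\to\infty$, uniformly in $u\in S^d$. Indeed, either $|u_l|\ge1/(4d)$ for some $l\le d$, or $|u\cdot\tilde x|\ge\frac12$ on all of $Q$. Consequently $\sigma(v_t\cdot\tilde x)\to\sigma_\infty(u\cdot\tilde x)$ in $L^2(Q)$, uniformly in $u$, $\phi$ and $t\le T$.

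We can therefore fix $\Lambda$, independently of $\phi$, such that $f_t^*=\mathbb E[a^*\sigma(v_t\cdot\tilde x)]$ has risk at most $\frac34\epsilon$ for all $t\le T$. Now
$$
\frac d{dt}\,\tfrac12\mathbb E(a_t-a^*)^2=\langle f_t-f_t^*,\phi-f_t\rangle\le\tfrac34\epsilon-\mathcal R_p(f_t).
$$
Integration and monotonicity of the risk give $\mathcal R_p(f_T)\le\frac34\epsilon+C_\sigma B^{2d}/T\le\epsilon$. ∎

## 7 Conclusion

At fixed accuracy, smoothness lowers the base of the training time until $r$ is of order $\log(1/\epsilon)$. Beyond that point the base stays at $1.31912\ldots$ for sigmoidal gradient flow, and at $1.14853\ldots$ for the best dissipative training with a Lipschitz activation. Three questions remain open.

**Unconstrained ReLU flow.** Is the base $1.14853\ldots$ attained when the directions also move, from a target-independent initialization with subexponential second moment?

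**The remaining digits.** In row (I), the base exceeds $\beta$ by a relative amount below $10^{-6}$. We do not know an exact formula for it.

**Moderate accuracy.** At $\epsilon=\frac1{16}$ and $r=\infty$, our proofs place the base for Lipschitz activations between $1.02$ and $1.14854$. Does it depend on $\epsilon$?

## Appendix A. Proof of Lemma 5.3

The statement is invariant under translation, so we work on $I^d$. Sections A.1 and A.2 prove row (II), and Section A.3 proves row (I). Let
$$
X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
$$
A *real coordinate* of a function $V:I^d\to\mathbb C^D$ is the real or imaginary part of one of its entries. Its Fourier transform is bounded by $\sup_\xi\|\hat V(\xi)\|$.

### A.1 The quaternion target

The function in Theorem 4.4 equals $\phi=\frac12\operatorname{tr}(e^{iy_1X}e^{iy_2Z}\cdots)$. Differentiation only inserts unitary factors, so $\phi\in F_{d,\infty}$.

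Expand $\phi$ in the orthogonal functions $\prod_{l\in S}\sin y_l\prod_{l\notin S}\cos y_l$, whose squared norms are $\lambda^{|S|}(1-\lambda)^{d-|S|}$. The coefficient is $\pm1$ whenever $S$ contains an even number of odd indices and an even number of even indices. A binomial variable with parameter $\lambda<\frac12$ is even with probability at least $\frac12$. Hence $\|\phi\|_2^2\ge\frac14$.

The Fourier transforms of two consecutive factors are $p+qX$ and $p'+q'Z$, with real coefficients. By Bessel's inequality, $p^2=(1-\lambda)s$ and $q^2=\lambda t$ with $s+t\le1$, and likewise for $p',q'$. Split the product as $(pp'+qq'XZ)+(qp'X+pq'Z)$. Each bracket is a multiple of an orthogonal matrix, so the product has norm at most
$$
(1-\lambda)\sqrt{ss'+tt'}+\sqrt{\lambda(1-\lambda)}\sqrt{ts'+st'}\le\sqrt{1-\lambda},
$$
by Cauchy–Schwarz. An unpaired factor has norm at most one. Thus $\|\hat\phi\|_\infty\le(1-\lambda)^{(d-1)/4}$.

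Since $(1-\lambda)^{-1/4}=1.0208\ldots$, the choice $g_d=\phi/\|\phi\|_2$ gives a base $B>1.02$ for all $\epsilon\le\frac1{16}$ and all $r$.

### A.2 Finite smoothness

Let $r<\infty$, $k=(16\epsilon)^{-1/(2r)}\ge1$ and $U(y)=\exp(ik(X+yZ))$.

The products $(e^{ikX/n}e^{ikyZ/n})^n$ converge to $U$ locally uniformly in $y\in\mathbb C$. By Leibniz's rule, their $j$-th derivatives have norm at most $k^j$ on $\mathbb R$. Hence $\|U^{(j)}\|\le k^j$.

Since $(X+yZ)^2=1+y^2$,
$$
U(y)=\sum_\pm e^{\pm ik\sqrt{1+y^2}}\cdot\frac12\Big(1\pm\frac{X+yZ}{\sqrt{1+y^2}}\Big).
$$
Van der Corput's lemma [18, Chapter VIII, §1] states that a real phase with $|\Theta''|\ge\kappa$ satisfies
$$
\Big|\int_Ie^{i\Theta}\psi\Big|\le C\kappa^{-1/2}\big(\|\psi\|_\infty+\|\psi'\|_{L^1}\big).
$$
Applied to $\Theta=\pm k\sqrt{1+y^2}-\xi y$, it gives $\|\hat U(\xi)\|\le C_1k^{-1/2}$ for all $\xi$, with an absolute $C_1\ge1$.

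For a unit vector $v_0\in\mathbb C^2$, some real coordinate $\psi$ of $U(y_d)\cdots U(y_1)v_0$ has $\|\psi\|_2\ge\frac12$. Put $\phi_d=k^{-r}\psi\in F_{d,r}$ and $g_d=\psi/\|\psi\|_2$. Then
$$
\langle\phi_d,g_d\rangle\ge\tfrac12k^{-r}=2\sqrt\epsilon,\qquad\|\hat g_d\|_\infty\le2\,(C_1k^{-1/2})^d .
$$
Since $\sqrt k\ge\frac12\epsilon^{-1/(4r)}$, row (II) follows with $c_0=1/(4C_1)$.

### A.3 Random products of unitary matrices

Let $\nu$ be a probability measure on $[-1,1]$ with $q$ atoms, whose masses are rational and at least $m_*$. The operator $K_\nu$ on $L^2(I;\mathbb C)$ with kernel $\int e^{i\omega(y-y')}d\nu(\omega)$ has rank $q$ and trace one. Let $\lambda_1,\dots,\lambda_q$ be its positive eigenvalues, with orthonormal eigenfunctions $\psi_1,\dots,\psi_q$. Put $S(\nu)=-\sum_j\lambda_j\log\lambda_j$.

**Lemma A.1.** *Let $0<\delta\le\frac12$. Let $D$ be a common denominator of the masses with $D>4q\,m_*^{-1}\delta^{-2}\log(3/\delta)$. For all large $d$ there are $\phi\in F_{d,\infty}$ and a real $g$ such that*
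$$
\|g\|_2=1,\qquad\langle\phi,g\rangle\ge(8D)^{-1/2},\qquad\|\hat g\|_\infty\le e^{-(S(\nu)/2-4\delta)d}.
$$

*Proof.* Let $H_1,\dots,H_d$ be independent Haar unitary conjugates of a Hermitian $D\times D$ matrix with spectral distribution $\nu$. Fix a unit vector $v_0$ and set
$$
V(y)=e^{iy_dH_d}\cdots e^{iy_1H_1}v_0 .
$$
Then $\|V(y)\|=1$. Since $\|H_l\|\le1$, every real coordinate of $V$ lies in $F_{d,\infty}$.

For $\omega\in\operatorname{supp}\nu$ we have $e^{i\omega y}=\sum_j\sqrt{\lambda_j}\,\psi_j(y)\rho_j(\omega)$, where the $\rho_j$ are orthonormal in $L^2(\nu)$. For $z\in\mathbb C^q$ put $G_l(z)=\sum_jz_j\rho_j(H_l)$, and define the multilinear map
$$
\Phi(z^1,\dots,z^d)=G_d(z^d)\cdots G_1(z^1)v_0 .
$$
For $\mathbf j\in\{1,\dots,q\}^d$, let $v_{\mathbf j}$ be the value of $\Phi$ on the corresponding standard basis vectors. With $\lambda_{\mathbf j}=\prod_l\lambda_{j_l}$,
$$
V(y)=\sum_{\mathbf j}\sqrt{\lambda_{\mathbf j}}\;\prod_l\psi_{j_l}(y_l)\;v_{\mathbf j}. \tag{5}
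$$

*Step 1: the norm of $\Phi$.* For unit $z$ we have $D^{-1}\operatorname{tr}G_l(z)^*G_l(z)=1$ and $\|G_l(z)\|^2\le1/m_*$. For a fixed unit vector $v$, the variable $\|G_l(z)v\|$ therefore has second moment one. It is an $m_*^{-1/2}$-Lipschitz function of a uniform point of $S^{2D-1}$.

An $L$-Lipschitz function $F$ on $S^n$ satisfies $\mathbb Ee^{p(F-\mathbb EF)}\le e^{p^2L^2/(2(n-1))}$ [19, §§2.3 and 5.1]. Using $t^p\le e^{p(t-1)}$ and $2D-2\ge D$, we get
$$
\mathbb E\|G_l(z)v\|^p\le e^{p^2/(2m_*D)}\qquad(p>0).
$$
Condition successively on $H_1,H_2,\dots$, and apply Markov's inequality with $p=m_*D\delta$. For fixed unit vectors $z^l$ this yields
$$
\mathbb P\big(\|\Phi(z^1,\dots,z^d)\|>e^{\delta d}\big)\le e^{-m_*D\delta^2d/2}.
$$

The unit sphere of $\mathbb C^q$ has a $\delta$-net with at most $(3/\delta)^{2q}$ points. By the choice of $D$, the union bound over all $d$-tuples from the net tends to zero. Passing from the net to the sphere costs a factor $(1-\delta)^{-1}$ in each argument. So, with probability tending to one,
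$$
\sup_{\|z^l\|\le1}\|\Phi(z^1,\dots,z^d)\|\le e^{3\delta d}. \tag{6}
$$

*Step 2: the typical part.* Let $V'$ be the part of (5) with $\lambda_{\mathbf j}\le e^{-(S(\nu)-\delta)d}$. Successive conditioning gives $\mathbb E\|v_{\mathbf j}\|^2=1$. Thus $\mathbb E\|V-V'\|_2^2$ is the sum of the omitted $\lambda_{\mathbf j}$, which tends to zero by the law of large numbers.

Fix a realization satisfying (6) and $\|V-V'\|_2\le\frac14(2D)^{-1/2}$. Choose a real coordinate $\phi$ of $V$ with $\|\phi\|_2\ge(2D)^{-1/2}$. Let $\phi'$ be the same coordinate of $V'$, and put $g=\phi'/\|\phi'\|_2$. Then
$$
\|\phi'\|_2\ge\tfrac34(2D)^{-1/2},\qquad\langle\phi,g\rangle\ge\|\phi'\|_2-\|\phi-\phi'\|_2\ge(8D)^{-1/2}.
$$

*Step 3: the Fourier transform.* Fix $\xi$ and put $z^l=(\hat\psi_j(\xi_l))_{j\le q}$. Bessel's inequality gives $\|z^l\|\le1$.

Group the indices $\mathbf j$ according to how often each symbol occurs. There are at most $(d+1)^q$ groups, and $\lambda_{\mathbf j}$ is constant on each. The sum of $\prod_lz^l_{j_l}\,v_{\mathbf j}$ over one group is a coefficient of the polynomial
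$$
\zeta\in\mathbb C^q\ \longmapsto\ \Phi\big((\zeta_jz^1_j)_j,\dots,(\zeta_jz^d_j)_j\big).
$$
By (6) and Cauchy's estimate on the torus, this coefficient has norm at most $e^{3\delta d}$. Hence
$$
\|\hat V'(\xi)\|\le(d+1)^q\,e^{-(S(\nu)-\delta)d/2+3\delta d},
$$
which gives the bound on $\hat g$ for large $d$. ∎

For $\nu_0=\frac12(\delta_{-1}+\delta_1)$ the eigenvalues are $1-\lambda$ and $\lambda$, so $S(\nu_0)=h$. Taking $D$ to be the largest even integer not exceeding $1/(32\epsilon)$, and $\delta=C\sqrt{\epsilon\log(1/\epsilon)}$, proves the last claim of Remark 4.1.

To exceed $\beta$, let $\nu_\tau=(1-\tau)\nu_0+\tau\delta_0$, with $\tau\in(0,\frac12]$ rational. We have $\|K_{\nu_\tau}-K_{\nu_0}\|\le\tau$. On $\operatorname{span}\{1,\cos,\sin\}$ we also have
$$
K_{\nu_\tau}\ge\tau(K_{\nu_0}+K_{\delta_0})\ge c\tau
$$
for an absolute $c>0$. Thus the first two eigenvalues move by at most $\tau$, and the third lies in $[c\tau,\tau]$. It follows that
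$$
S(\nu_\tau)\ge h-C\tau+c\tau\log(1/\tau)>h
$$
for small $\tau$. Fix such a $\tau$, then $\delta$ with $S(\nu_\tau)/2-4\delta>h/2$, and then $D$ as in Lemma A.1. Row (I) follows with $\epsilon_0=1/(32D)$. ∎

## Appendix B. Proof of Lemma 5.5

Translating the cube changes only the phase of $c$. In B.1 and B.2 we find $B'<B_+$ and a probability measure $\mu$ such that every $\phi\in F_{d,r}$ admits
$$
f=\int c\,e^{i\xi\cdot y}\,d\mu\quad\text{with}\quad\|\phi-f\|_2^2\le\epsilon/2,\qquad\|c\|_{L^2(\mu)}\le(B')^d. \tag{7}
$$
The weight $M_\xi^2$ is inserted in B.3.

### B.1 High smoothness

The argument here holds for all $\epsilon\le\frac1{16}$ and $r\ge C_0\log(1/\epsilon)$. It therefore covers row (I) and the case $r=\infty$ of row (II).

*Step 1: a weighted basis.* Let $\mathcal A(z)=2\|z\|_2^2+\|z'\|_2^2$. The space $E\cap H^1(I)$ is dense and compactly embedded in $E$. So $E$ has an orthonormal basis $e_2,e_3,\dots$ that diagonalizes $\mathcal A$, with $\mathcal A(e_n)\to\infty$. Put $\eta=10^{-7}$ and
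$$
\omega_0=\frac1{(1-\eta)(1-\lambda)},\qquad\omega_1=\frac1{(1-\eta)\lambda},\qquad\omega_n=\frac{\mathcal A(e_n)}\eta\quad(n\ge2).
$$
All these weights are at least one.

Let $\nu_1$ be the probability measure with mass $\frac23$ at $0$ and mass $(\pi n)^{-2}$ at each of $\pm\pi n$, $n\ge1$. Expansion in the functions $\cos\pi n(y+\frac12)$ represents each $z\in H^1(I)$ as $\int c\,e^{i\xi y}d\nu_1$. Here $c$ depends linearly on $z$, and
$$
\|c\|_{L^2(\nu_1)}^2=\tfrac32\Big|\int z\Big|^2+\|z'\|_2^2\le\mathcal A(z).
$$

Put $\mu_1=(1-\eta)\nu_0+\eta\nu_1$, where $\nu_0=\frac12(\delta_{-1}+\delta_1)$. Represent $e_0,e_1$ on the atoms $\pm1$, and the other $e_n$ on $\pi\mathbb Z$. This gives $e_n=\int c_ne^{i\xi y}d\mu_1$ with
$$
\Big\|\sum_nt_nc_n\Big\|_{L^2(\mu_1)}^2\le\sum_n\omega_n|t_n|^2. \tag{8}
$$
Tensor products of Hilbert space contractions are contractions. Hence (8) also holds for $\mu=\mu_1^{\otimes d}$, the basis $e_{\mathbf n}=\bigotimes_le_{n_l}$ and the weights $\omega_{\mathbf n}=\prod_l\omega_{n_l}$.

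*Step 2: an entropy bound.* For $\gamma\in\Gamma$ put $\gamma_n=\int\gamma e_n$ and
$$
\mathcal E(\gamma)=\sum_n\|\gamma_n\|^2\log\omega_n .
$$
The functions $e_0'$ and $e_1'$ are orthogonal, with squared norms at most $R:=(1-\lambda)/\lambda\in(10,12)$. So $\|(P\gamma)'\|_2\le1+\sqrt R<5$, and
$$
\sum_{n\ge2}\omega_n\|\gamma_n\|^2=\mathcal A(P\gamma)/\eta\le27/\eta. \tag{9}
$$

Suppose now that $\|\gamma(y)\|\equiv1$. For $n\ge2$ use $\log\omega_n\le\log Y+\omega_n/Y$, with $Y=R^{15}/\lambda>10^{16}$. Since $\sum_n\|\gamma_n\|^2=1$,
$$
\mathcal E(\gamma)\le\log\frac1\lambda-\big(\|\gamma_0\|^2-15\|P\gamma\|_2^2\big)\log R-\log(1-\eta)+\frac{27}{\eta Y}.
$$
By Lemma 5.4, the first two terms together are at most $\log\frac1\lambda-(1-\lambda)\log R=h$. Therefore
$$
\mathcal E(\gamma)\le h+2\cdot10^{-7}. \tag{10}
$$

*Step 3: a moment bound on all of $\Gamma$.* Put $h_1=h+5\cdot10^{-7}$. We claim that some $s\in(0,\frac12]$ satisfies
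$$
\sum_n\omega_n^s\|\gamma_n\|^2\le e^{sh_1}\qquad\text{for all }\gamma\in\Gamma. \tag{11}
$$
Otherwise there are $s_k\downarrow0$ and $\gamma^k\in\Gamma$ violating (11). For $\omega\ge1$ and $s\le\frac12$ we have $\omega^s\le1+s\log\omega+2s^2\omega$. With (9), this gives
$$
1+s_kh_1\le\|\gamma^k\|_2^2+s_k\mathcal E(\gamma^k)+O(s_k^2).
$$
Since $\mathcal E$ is bounded on $\Gamma$, it follows that $\|\gamma^k\|_2\to1$ and $\liminf\mathcal E(\gamma^k)\ge h_1$.

After applying a linear isometry to each curve, we may assume that $\gamma_n^k$ lies in the span of the first $n+1$ coordinate vectors of $\ell^2$. Along a subsequence, every coefficient then converges. By (9) and $\omega_n\to\infty$, the curves converge in $L^2(I;\ell^2)$ to some $\gamma$, and $\mathcal E(\gamma^k)\to\mathcal E(\gamma)$.

The set $\Gamma$ is closed, convex and bounded in $H^2(I;\ell^2)$, so $\gamma\in\Gamma$. Since $\|\gamma\|_2=1$, the curve lies on the unit sphere. This contradicts (10) and proves (11).

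*Step 4: tensorization.* Let $G$ map $I^j$ to a separable Hilbert space. Suppose that $D^\alpha G$ is continuous and has norm at most one for all $\alpha\in\{0,1,2\}^j$. We claim that its coefficients satisfy
$$
\sum_{\mathbf n\in\mathbb N_0^j}\omega_{\mathbf n}^s\|G_{\mathbf n}\|^2\le e^{sh_1j}. \tag{12}
$$
For $j=1$ this is (11). For the inductive step, take a finite set $\mathcal N\subset\mathbb N_0^{j-1}$ and consider the curve
$$
y\ \longmapsto\ e^{-sh_1(j-1)/2}\Big(\omega_{\mathbf n}^{s/2}\int G(y',y)\,e_{\mathbf n}(y')\,dy'\Big)_{\mathbf n\in\mathcal N}.
$$
The induction hypothesis, applied to $G$, $\partial_yG$ and $\partial_y^2G$ at each fixed $y$, shows that this curve lies in $\Gamma$. Apply (11) and let $\mathcal N$ exhaust $\mathbb N_0^{j-1}$.

*Step 5: truncation.* Let $j=\lceil2\cdot10^6s^{-1}\log(2/\epsilon)\rceil$. Choose the absolute constant $C_0$ so that $2j\le C_0\log(1/\epsilon)$ for all $\epsilon\le\frac1{16}$.

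Write $\phi=\sum\phi_{\mathbf n}e_{\mathbf n}\in F_{d,r}$. For a set $U$ of $j$ variables, regard $\phi$ as a function of $y_U$ with values in $L^2$ of the other variables. Since $2j\le r$, (12) gives
$$
\sum_{\mathbf n}\phi_{\mathbf n}^2\prod_{l\in U}\omega_{n_l}^s\le e^{sh_1j}.
$$
Average over $U$ and use the inequality of arithmetic and geometric means:
$$
\sum_{\mathbf n}\phi_{\mathbf n}^2\,\omega_{\mathbf n}^{sj/d}\le e^{sh_1j}.
$$
Let $f$ retain the terms with $\omega_{\mathbf n}\le e^{(h+10^{-6})d}$. Then
$$
\|\phi-f\|_2^2\le e^{-5\cdot10^{-7}sj}\le\epsilon/2 .
$$
By the tensorized form of (8), statement (7) holds with $B'=\beta e^{5\cdot10^{-7}}<(1+10^{-6})\beta$.

### B.2 Finite smoothness

Let $r<\infty$ and $k=\epsilon^{-1/(2r)}$. Expand $\phi$ in the orthonormal product cosine basis of $L^2(Q)$. For $|U|\le r$, integration by parts against the corresponding sine functions gives
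$$
\sum_{\mathbf n}\phi_{\mathbf n}^2\prod_{l\in U}(\pi n_l)^2=\Big\|\Big(\prod_{l\in U}\partial_l\Big)\phi\Big\|_2^2\le1. \tag{13}
$$

For $j\ge0$, call $\mathbf n$ *$j$-bad* if at least $3^{-j}d+r$ of its entries exceed $2^jk$. A uniformly random set $U$ of size $r$ then consists of such entries with probability at least $3^{-jr}$. Averaging (13) over $U$ shows that the $j$-bad indices carry squared mass at most $(3/4)^{jr}\pi^{-2r}\epsilon$. The sum over $j$ is at most $4\epsilon/\pi^2$.

By (13) with $|U|=1$, the indices with an entry above $d^{2/3}$ carry squared mass at most $d^{-1/3}$. For large $d$, discarding both kinds of indices therefore costs at most $\epsilon/2$.

Consider a retained index and remove its $r$ largest entries. At most $3^{-j}d$ of the others exceed $2^jk$. Since $n\le k+\sum_{j\ge0}2^jk\,\mathbf 1_{n>2^jk}$,
$$
|\mathbf n|_1\le rd^{2/3}+kd+kd\sum_{j\ge0}(2/3)^j\le5kd .
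$$

Let $\mu$ be uniform on $\{\pi\mathbf m:\mathbf m\in\mathbb Z^d,\ |\mathbf m|_1\le5kd\}$. This set has at most $2^d\binom{\lfloor5kd\rfloor+d}{d}\le(12ek)^d$ elements. The exponential coefficients of the truncated series have $\ell^2$ norm at most one. Hence (7) holds with $B'=\sqrt{12ek}<6\epsilon^{-1/(4r)}$.

### B.3 Smoothing

Put $\tau=d^{-2}$. Let $\zeta\in\mathbb R^d$ have independent coordinates with the triangular law on $[-\tau,\tau]$, and define
$$
(\mathcal Sf)(y)=\mathbb E\,f\big((1-2\tau)y+\zeta\big)\qquad(y\in I^d).
$$
The argument of $f$ stays in $I^d$. We have
$$
\|\mathcal S\|_{L^2\to L^2}\le(1-2\tau)^{-d/2}\to1,\qquad\|\mathcal S\phi-\phi\|_\infty\le2\tau d\to0 .
$$
Thus the function $f$ in (7) satisfies $\|\phi-\mathcal Sf\|_2^2\le\epsilon$ for large $d$.

The operator $\mathcal S$ replaces each frequency $\xi$ by $(1-2\tau)\xi$, and multiplies its coefficient by
$$
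\chi_\tau(\xi)=\prod_l\Big(\frac{\sin(\tau\xi_l/2)}{\tau\xi_l/2}\Big)^2 .
$$
Keeping only the factor with the largest $|\xi_l|$ gives $M_\xi^2\chi_\tau(\xi)\le(1+2d^3)^2$. The lemma follows for the dilated measure and any $B\in(B',B_+)$. ∎
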